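# A short proof of the Burke–Deng theorem on additive regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Deng showed that, for finitely many closed convex sets in $\mathbb R^n$ with a common point, additive regularity of the normal cones yields the strong conical hull intersection property, Jameson's property (G) uniformly on bounded sets, and bounded linear regularity. They also gave two interior point conditions that guarantee additive regularity, one of them valid in Hilbert space. We give a short, self-contained proof of their full theorem. The three regularity properties are read off from one decomposition of normal vectors, which is found by minimizing one function. The only theorem of convex analysis used is the characterization of the nearest point in a closed convex set.

**Key words.** additive regularity – bounded linear regularity – strong CHIP – property (G) – normal cone – support function

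**Mathematics Subject Classification:** 49J52, 52A20, 90C25

## 1. Introduction

Two basic questions about an intersection of convex sets are whether its normal vectors are sums of normal vectors to the individual sets, and whether the distance to it is controlled by the distances to those sets. Bauschke, Borwein, and Li [3] studied the relation between these questions and Jameson's property (G) [11]. Burke and Deng [6] introduced a condition on the normal cones, *additive regularity*, that answers both in $\mathbb R^n$. Our subject is [6, Theorem 7], which they single out as their main result on linear regularity. We prove all four of its parts under the original hypotheses.

The proof in [6] treats the conclusions separately. The formula for the normal cone comes from a dual description of additive regularity, the calculus of relative interiors, and a closedness criterion for sums of cones. Property (G) is proved for two sets by a sequential argument and extended by induction. Bounded linear regularity is then deduced from the theory of weak sharp minima in [5].

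The shortest alternative that we can assemble from the literature also has three stages. One passes from additive regularity to a common relative interior point by proper separation, applies Bauschke's theorem on bounded linear regularity [2, 3], and returns to normal cones by the subdifferential sum rule for distance functions. For the normal cone formula alone, Mordukhovich and Nam [12] give an elementary proof under the relative interior condition, using separation and induction.

Here all of these stages are replaced by one lemma, proved directly for any number of sets. Its proof needs no separation theorem, relative interiors, subdifferential calculus, or duality theorem. The function that we minimize is the dual objective that Han [9] and Gaffke and Mathar [8] associated with Dykstra's algorithm [7]. The simplification comes from the estimate (9) below. It follows at once from additive regularity, and it gives both the existence of a minimizer and a bound on its size that is uniform over bounded parts of the intersection.

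Section 2 lists the facts that we use. Section 3 contains the lemma, the theorem, and remarks on the sources of the ideas.

## 2. Notation and basic facts

Let $X$ be a real Hilbert space, identified with its dual, and let $\mathbb B$ be its closed unit ball. Throughout, $C_1,\dots,C_N$ are closed convex subsets of $X$, and $C=\bigcap_{i=1}^N C_i$ is nonempty. All sums and maxima over $i$ run from $1$ to $N$. We write $\operatorname{int}$ for the interior and $\operatorname{ri}$ for the interior relative to the affine hull.

Let $D\subset X$ be nonempty, closed, and convex. Its normal cone at $x\in D$ and its support function are
$$N_D(x)=\{w\mid \langle w,c-x\rangle\le 0\ \ \forall c\in D\},\qquad \psi_D^*(w)=\sup_{c\in D}\langle w,c\rangle .$$
As a supremum of linear functions, $\psi_D^*$ is lower semi-continuous, positively homogeneous, and subadditive. The definitions give
$$w\in N_D(x)\iff \psi_D^*(w)=\langle w,x\rangle\qquad (x\in D) \tag{1}$$
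and
$$\sum_i N_{C_i}(x)\subset N_C(x)\qquad (x\in C). \tag{2}$$

We use the projection theorem in $X=\mathbb R^n$. Each $y$ has a unique nearest point $P(y\mid D)$ in $D$, at distance $\operatorname{dist}(y\mid D)$, and
$$x=P(y\mid D)\iff x\in D\ \text{ and }\ y-x\in N_D(x). \tag{3}$$
We also use the fact that a lower semi-continuous function attains its infimum on a nonempty compact set.

## 3. Additive regularity

**Definition 1.** The sets $C_1,\dots,C_N$ have the *strong conical hull intersection property* (strong CHIP) at $x\in C$ if
$$N_C(x)=\sum_i N_{C_i}(x). \tag{4}$$
Their normal cones at $x$ have *property (G)* with constant $\alpha>0$ if
$$\alpha\mathbb B\cap\sum_i N_{C_i}(x)\subset\sum_i\big(\mathbb B\cap N_{C_i}(x)\big). \tag{5}$$
The sets are *boundedly linearly regular* if each bounded set $E\subset X$ admits an $\alpha>0$ with
$$\alpha\operatorname{dist}(y\mid C)\le\max_i\operatorname{dist}(y\mid C_i)\qquad\forall y\in E. \tag{6}$$

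**Definition 2.** [6, Definition 4] Given $x\in C$, consider the system
$$\sum_i z_i=0,\qquad z_i\in N_{C_i}(x),\quad i=1,\dots,N. \tag{7}$$
The normal cones at $x$ are *additively regular* if every solution satisfies $-z_i\in N_{C_i}(x)$ for all $i$. They are *strongly additively regular* if the only solution is zero.

The next lemma splits a normal vector to $C$ into summands of controlled size.

**Lemma 1.** *Let $X=\mathbb R^n$, and let the normal cones be additively regular at some $a\in C$. Then there is a $\delta>0$ with the following property. For every $x\in C$ and $v\in N_C(x)$ there are $z_i\in N_{C_i}(x)$ such that*
$$v=\sum_i z_i\qquad\text{and}\qquad \delta\sum_i\|z_i\|\le(1+\|x-a\|)\,\|v\|. \tag{8}$$

*Proof.* Translate so that $a=0$. For $z=(z_1,\dots,z_N)\in X^N$ put
$$Az=\sum_i z_i,\qquad \sigma(z)=\sum_i\psi_{C_i}^*(z_i),\qquad g(z)=\|Az\|+\sigma(z).$$
Each $\psi^*_{C_i}$ is nonnegative, since $0\in C_i$. By (1), the zero set $M$ of $g$ is therefore the convex cone of solutions of (7) at the point $0$. Additive regularity says that $M=-M$, so $M$ is a subspace. The function $g$ is lower semi-continuous and positive on the compact set $\{z\in M^\perp\mid\sum_i\|z_i\|=1\}$. By homogeneity, there is a $\delta>0$ such that
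$$\delta\sum_i\|z_i\|\le g(z)\qquad\forall z\in M^\perp. \tag{9}$$

Given $x\in C$ and $v\in N_C(x)$, set $y=x+v$, so that $x=P(y\mid C)$. Consider the lower semi-continuous function
$$h(z)=\tfrac12\|y-Az\|^2+\sigma(z).$$
It is unchanged when $m\in M$ is added to $z$, because $Am=0$, $\sigma(\pm m)=0$, and $\sigma$ is subadditive. The inequality $\frac12t^2\ge t-\frac12$ gives $h\ge g-\|y\|-\frac12$, so by (9) the set $\{z\in M^\perp\mid h(z)\le h(0)\}$ is compact. Hence $h$ attains its minimum over $X^N$ at some $z\in M^\perp$, and this minimum is finite.

Put $p=y-Az$. Fix $i$, and let
$$c=P(p+z_i\mid C_i),\qquad w=p+z_i-c\in N_{C_i}(c).$$
Replacing $z_i$ by $w$ changes $y-Az$ from $p$ to $c$ and cannot decrease $h$. Together with (1), this gives
$$\tfrac12\|p\|^2+\langle z_i,c\rangle\ \le\ \tfrac12\|p\|^2+\psi_{C_i}^*(z_i)\ \le\ \tfrac12\|c\|^2+\langle w,c\rangle .$$
Since $w-z_i=p-c$, the outer inequality reads $\frac12\|p-c\|^2\le0$. Thus $p=c\in C_i$ and $z_i=w\in N_{C_i}(p)$.

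This holds for every $i$, so $p\in C$, and $y-p=Az\in N_C(p)$ by (2). By (3), $p=P(y\mid C)=x$, and hence $Az=v$. Finally, (1) gives $g(z)=\|v\|+\langle v,x\rangle\le(1+\|x\|)\|v\|$, so (9) yields (8). □

We can now prove the theorem of Burke and Deng.

**Theorem 1.** [6, Theorem 7] *Let $C_1,\dots,C_N$ be closed convex sets in a Hilbert space $X$ with nonempty intersection $C$. In Parts 1–3, let $X=\mathbb R^n$.*

1. *If the normal cones are additively regular at $x\in C$, then (4) holds at $x$, and (5) holds at $x$ with some constant $\alpha_x>0$.*
2. *Let $r>0$ and $C\cap r\mathbb B\ne\emptyset$. If the normal cones are additively regular throughout $C\cap r\mathbb B$, then (4) and (5) hold throughout $C\cap r\mathbb B$, with a single constant $\alpha_r>0$. If they are additively regular throughout $C$, then the sets $C_1,\dots,C_N$ are boundedly linearly regular.*
3. *If $\bigcap_{i=1}^N\operatorname{ri}(C_i)\neq\emptyset$, then the normal cones are additively regular throughout $C$.*
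4. *If $\big(\bigcap_{i=1}^{N-1}\operatorname{int}(C_i)\big)\cap C_N\ne\emptyset$, then the normal cones are strongly additively regular throughout $C$.*

*Proof.* *Parts 1 and 2.* Apply Lemma 1 with $a=x$ in Part 1, and with any $a\in C\cap r\mathbb B$ in Part 2. Together with (2), it gives (4). It also gives (5), with $\alpha_x=\delta$ and $\alpha_r=\delta/(1+2r)$, since $\sum_i\|z_i\|\le1$ in (8) whenever $\|v\|$ is at most the stated constant.

For bounded linear regularity, let $y\in X$, $x=P(y\mid C)$, and $c_i=P(y\mid C_i)$. Split $v=y-x$ as in (8). Since $\langle z_i,c_i-x\rangle\le0$,
$$\|v\|^2=\sum_i\langle z_i,y-x\rangle\le\sum_i\langle z_i,y-c_i\rangle\le\frac{1+\|x-a\|}{\delta}\,\|v\|\,\max_i\operatorname{dist}(y\mid C_i).$$
Moreover, $\|x-a\|\le\|y-a\|$ because $\langle y-x,a-x\rangle\le0$. Therefore
$$\delta\operatorname{dist}(y\mid C)\le(1+\|y-a\|)\max_i\operatorname{dist}(y\mid C_i)\qquad\forall y\in X, \tag{10}$$
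which implies (6) on every bounded set.

*Parts 3 and 4.* Let $b$ belong to the intersection in the hypothesis, and let $(z_i)$ solve (7) at $x\in C$. The numbers $\langle z_i,b-x\rangle$ are nonpositive and have sum zero, so they all vanish. Hence
$$\langle z_i,c-b\rangle=\langle z_i,c-x\rangle\le0\qquad\forall c\in C_i. \tag{11}$$

In Part 3, for each $c\in C_i$ the point $b-t(c-b)$ lies in $C_i$ when $t>0$ is small. Substituting it in (11) gives $\langle z_i,c-b\rangle\ge0$. Thus equality holds in (11), and $-z_i\in N_{C_i}(x)$.

In Part 4, for $i<N$ we may take $c=b+tz_i$ in (11) with $t>0$ small, which gives $z_i=0$. Then $z_N=0$ by (7). □

*Remark 1.* The minimization in Lemma 1 draws on the literature on best approximation. Up to a constant, $h$ is the dual objective of [8, 9], and the replacement of $z_i$ by $w$ is one step of Dykstra's algorithm [7]. The accompanying computation is an instance of Moreau's decomposition [13]. The fact that a minimizer of $h$ consists of normal vectors at $P(y\mid C)$ is known; see the proof of [16, Proposition 3.1].

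Existence results for such minimizers are known as well. Pang [14, Theorem 4.6] obtains one under strong additive regularity, using the convergence of Dykstra's algorithm. Under the relative interior condition, the minimizers form the sum of a compact set and a subspace, by the duality theory of Auslender, Cominetti, and Crouzeix [1]; see also [16, Proposition 3.3]. The direct estimate (9) takes the place of these results and also supplies the dependence on $x$ needed in Part 2.

*Remark 2.* Removing a subspace along which a convex function is constant is a classical device [15, Sections 9 and 27]. A related reduction is used for two sets in [6]. Making the reduction in $X^N$ is what allows us to treat all the sets at once. The passage from bounded multipliers to (10) is the familiar argument for Hoffman's error bound [10].

*Remark 3.* In $\mathbb R^n$, the proof uses additive regularity at only one point $a\in C$. It gives (10), and it gives (4) and (5) at every $x\in C$ with $\alpha=\delta/(1+\|x-a\|)$. That one point suffices is to be expected: for two sets, a normal cone condition at a single point is known to characterize the relative interior condition [4, Theorem 4.13].
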